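# On the Pareto Ordering of Feedback Nash Equilibria in Discounted Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a linear feedback Nash equilibrium (FNE) of a discounted linear-quadratic game can Pareto dominate another one, when costs are compared at all initial states. We consider $N$ players with positive definite state weights and no penalty on the inputs of the others.

In discrete time, suppose that the state matrix is invertible and that the players share one scalar input channel. We prove, in every state dimension, that each FNE is the unique minimizer among all FNE of a Community Cost with explicit positive definite matrix weights. In particular, no FNE dominates another. In continuous time, the same conclusion holds for arbitrary state and input matrices.

Neither discrete-time hypothesis can be dropped. Domination can occur with a singular state matrix. For two players with nonzero scalar input channels, it is excluded for all invertible state matrices and all state weights if and only if the two input vectors are parallel. In the scalar two-player game, our results prove the value ordering and the Community Cost pattern observed numerically by Cavalagli, Bemporad and Zanon.

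## 1 Introduction

Infinite-horizon Linear-Quadratic (LQ) games [1, 2] often have several feedback Nash equilibria (FNE). For scalar games, multiplicity is well understood in continuous time [3, 4], in discrete time [5, 6], and under discounting [7], and up to $2^N-1$ FNE may coexist. Which FNE is reached depends on the procedure: finite-horizon approximations can reproduce any of them through the terminal cost [8], and local convergence of policy gradient methods can depend on the learning rates and preconditioners [9]. It is therefore important to know whether a procedure can end at an FNE that all players would agree to leave for another one. Such coordination failures are known in LQ models of discretionary policy [10]. For standard LQ games, aggregate costs have been used in the scalar case, both to select an equilibrium [3] and to quantify the price of anarchy [11].

The closest work is that of Cavalagli, Bemporad and Zanon [12]. For the symmetric scalar two-player game, they prove that the players rank the three FNE in opposite orders, which they call anti-coordination. They observe the same ordering numerically without symmetry. They also observe that each of the three FNE minimizes a weighted sum of the costs, the Community Cost, for some range of weights. Their proof uses closed-form equilibria, and we are not aware of an analogous result for vector states.

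We investigate whether these observations are instances of a general law: is every FNE the best one for some Community Cost? In Section 3, we give a positive answer, with explicit weights, for any number of players and any state dimension, provided that the state matrix is invertible and the players share a scalar input channel. The main tool is a matrix inequality obtained from eigenvalue interlacing. For an invertible state matrix and a shared two-dimensional input, we prove the weaker statement that no FNE dominates another. In Section 4, we construct Pareto-ranked FNE and characterize the pairs of scalar inputs that allow them. In Section 5, we show that in continuous time the answer is positive without restrictions on the state and input matrices. Throughout, strategies are linear and stationary, state weights are positive definite, and each player penalizes only its own input.

## Notation

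For symmetric matrices, $X\succ Y$ and $X\succeq Y$ mean that $X-Y$ is positive definite and positive semidefinite, respectively. The spectral radius is $\rho(\cdot)$. Sums over $i$ run over the players $1,\dots,N$. A prime marks the quantities of a second equilibrium. Standard facts on eigenvalues of symmetric matrices can be found in [13, Ch. 4].

## 2 Problem Statement

Consider the system and the objectives

$$
x_{t+1}=Ax_t+\sum_i B_iu_{i,t},\qquad J_i=\sum_{t=0}^\infty\gamma^t\left(x_t^\top Q_ix_t+|u_{i,t}|^2\right),\tag{1}
$$

with $x_t\in\mathbb R^n$, $Q_i\succ0$ and $\gamma\in(0,1]$. A positive definite weight on $u_i$ can be absorbed into $B_i$. The game of [12] corresponds to $N=2$, $n=1$ and $B_i=1$.

The players use feedback laws $u_{i,t}=K_ix_t$, and we write $A_{\rm cl}=A+\sum_iB_iK_i$. Since $Q_i\succ0$, the costs are finite for all $x_0$ exactly when $\rho(A_{\rm cl})<1/\sqrt\gamma$. In that case $J_i=x_0^\top P_ix_0$, and we call $P_i\succ0$ the value matrix of player $i$.

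**Definition 2.1 (FNE and domination).** A profile $K=(K_1,\dots,K_N)$ with $\rho(A_{\rm cl})<1/\sqrt\gamma$ is an *FNE* if no player can lower its cost, at any $x_0$, by changing its own gain. An FNE $K'$ *dominates* an FNE $K$ if $P_i'\preceq P_i$ for every $i$ and $P_i'\ne P_i$ for some $i$.

The definition includes the finite-cost, non-stabilizing equilibria identified in [7, 12].

**Definition 2.2 (Community Cost).** For weights $W_1,\dots,W_N\succ0$, let

$$
CC_W(K)=\sum_i\operatorname{tr}(W_iP_i).
$$

An FNE $K$ is *selectable* if there are weights such that $CC_W(K)<CC_W(K')$ for every other FNE $K'$.

For $n=1$, this is the Community Cost of [12, Sec. 5.2]. For $n>1$, the term $\operatorname{tr}(W_iP_i)$ is the expected cost of player $i$ under an initial state with second moment $W_i$.

A selectable FNE is not dominated, because domination lowers every Community Cost. More generally, if a lottery over FNE satisfies $\mathbb E[P_i']\preceq P_i$ for all $i$, and $K$ is selectable, then the lottery is concentrated on $K$. These comparisons are among equilibria only. They do not assert efficiency with respect to cooperative play.

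We use the following standard characterization; see, e.g., [9, Prop. 1 and Thm. 1]. Let

$$
S_i=\gamma B_iB_i^\top,\qquad G_i=P_i+P_iS_iP_i,\qquad M=I+\sum_iS_iP_i,\qquad Y_i=P_i-Q_i .
$$

**Proposition 2.1 (Characterization of FNE).** *The matrices $P_1,\dots,P_N\succ0$ are the value matrices of an FNE with $\sqrt\gamma A_{\rm cl}=C$ if and only if*

$$
MC=\sqrt\gamma A,\qquad Y_i=C^\top G_iC\quad\forall i.\tag{2}
$$

*The gains are then $K_i=-\sqrt\gamma B_i^\top P_iC$.*

*Proof.* The value matrices satisfy $P_i=Q_i+K_i^\top K_i+C^\top P_iC$. The gradient of $\operatorname{tr}P_i$ with respect to $K_i$ is

$$
2\left(K_i+\sqrt\gamma B_i^\top P_iC\right)\sum_{t\ge0}C^t(C^\top)^t .
$$

It vanishes at an FNE, which gives the gains and then (2).

Conversely, (2) and the stated gains give $C=\sqrt\gamma A_{\rm cl}$ and the same Lyapunov equation, so $\rho(C)<1$. If player $i$ alone deviates to $u$ at state $x$, the next state $x_+$ satisfies

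$$
x^\top Q_ix+|u|^2+\gamma x_+^\top P_ix_+-x^\top P_ix=(u-K_ix)^\top(I+\gamma B_i^\top P_iB_i)(u-K_ix)\ge0 .
$$

A finite-cost deviation has $\gamma^t|x_t|^2\to0$. Summing with weights $\gamma^t$ shows that it costs at least $x_0^\top P_ix_0$. ∎

If $A$ is invertible, (2) shows that $M$ and $C$ are invertible. Hence $0\prec Y_i\prec P_i$, and distinct FNE have distinct tuples of value matrices.

## 3 Community Cost with a Common Input

### 3.1 General Setting

Let $B_i=b\in\mathbb R^n\setminus\{0\}$ for every player. This also covers $B_i=s_ib$ with scalars $s_i\neq0$, after replacing $u_i$ by $s_iu_i$ and multiplying $J_i$ by $s_i^2$. For an FNE, define

$$
\pi_i=\gamma\, b^\top P_ib,\qquad L=1+\sum_i\pi_i .
$$

We first derive two identities satisfied by all FNE of the game.

**Lemma 3.1.** *Let $A$ be invertible, let $B_i=b\ne0$ for all $i$, and let the columns of $Z\in\mathbb R^{n\times(n-1)}$ be a basis of $b^\perp$. Set $F=\sqrt\gamma A^\top Z$. Then every FNE satisfies, for every $i$,*

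$$
\frac{\det Y_i}{\det P_i}=\gamma^n(\det A)^2\,\frac{1+\pi_i}{L^2},\tag{3}
$$

$$
F^\top Y_i^{-1}F=Z^\top P_i^{-1}Z.\tag{4}
$$

*Proof.* We have $\det M=L$ and $\det G_i=(1+\pi_i)\det P_i$. Taking determinants in (2) gives (3).

Since $b^\top Z=0$, we have $C^\top Z=F$, and therefore $F^\top Y_i^{-1}F=Z^\top G_i^{-1}Z$. The Sherman–Morrison formula gives $G_i^{-1}=P_i^{-1}-\gamma bb^\top/(1+\pi_i)$, and (4) follows. ∎

The matrices $Z$ and $F$ do not depend on the equilibrium. The next lemma uses this to bound a ratio of determinants by a linear function of the value matrices.

**Lemma 3.2.** *Let $P,P',Y,Y'\succ0$ be $n\times n$ matrices with $P-Y=P'-Y'\succ0$. Suppose that, for some $Z,F\in\mathbb R^{n\times(n-1)}$ of full column rank,*

$$
F^\top Y^{-1}F=Z^\top P^{-1}Z,\qquad F^\top Y'^{-1}F=Z^\top P'^{-1}Z .\tag{5}
$$

*Then*

$$
\operatorname{tr}\left[(Y^{-1}-P^{-1})(P'-P)\right]\ \ge\ \frac{\det Y'\,\det P}{\det Y\,\det P'}-1,\tag{6}
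$$

*with equality only if $P'=P$. For $n=1$, condition (5) is empty.*

*Proof.* See Appendix A.1. ∎

Concavity of $P\mapsto\log\det(P-Q)-\log\det P$ would only give the logarithm of the ratio on the right of (6). The stronger bound is linear in $1+\pi_i'$ for fixed $L'$. Summing it over the players therefore leaves a function of $L'$ alone.

**Theorem 3.1 (Every FNE is selectable).** *Let $A$ be invertible and let $B_i=b\in\mathbb R^n\setminus\{0\}$ for all $i$. Given an FNE $K$, define*

$$
W_i=(1+\pi_i)\left[(P_i-Q_i)^{-1}-P_i^{-1}\right]+\left(1+\frac{2(N-1)}{L}\right)\gamma\, bb^\top .\tag{7}
$$

*Then $W_i\succ0$, and $CC_W(K)<CC_W(K')$ for every FNE $K'\neq K$. In particular, no FNE dominates another.*

*Proof.* The weights are positive definite because $0\prec Y_i\prec P_i$. Let $K'\ne K$ be an FNE and put $D_i=P_i'-P_i$. By (4), Lemma 3.2 applies to each player. Together with (3), it gives

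$$
(1+\pi_i)\operatorname{tr}\left[(Y_i^{-1}-P_i^{-1})D_i\right]\ \ge\ (1+\pi_i')\frac{L^2}{L'^2}-(1+\pi_i).
$$

At least one of these inequalities is strict, since some $D_i\neq0$. Moreover,

$$
\sum_i(1+\pi_i)=N-1+L,\qquad \sum_i\gamma\, b^\top D_ib=L'-L .
$$

Let $\varphi(s)=(N-1)s^{-2}+s^{-1}$, so that $-L^2\frac{d\varphi}{ds}(L)=1+2(N-1)/L$. Summing over the players yields

$$
CC_W(K')-CC_W(K)\ >\ L^2\left[\varphi(L')-\varphi(L)-\frac{d\varphi}{ds}(L)\,(L'-L)\right].
$$

The right side is nonnegative because $\varphi$ is convex on $(0,\infty)$. ∎

The weights (7) are computed from $K$ alone, without knowledge of the other equilibria. The theorem requires neither controllability nor finiteness of the set of FNE.

The absence of domination persists when the common input has two components. This includes the planar version $x_{t+1}=Ax_t+\sum_iu_{i,t}$ of the game in [12], for invertible $A$.

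**Proposition 3.1.** *Let $A$ be invertible and let $B_i=B\in\mathbb R^{n\times2}$ for all $i$, with $\operatorname{rank}B=2$. Then no FNE dominates another.*

*Proof.* See Appendix A.2. ∎

### 3.2 Scalar and Symmetric Settings

Let $n=1$, $A=a\ne0$, $b=1$, $Q_i=\sigma_i$ and $P_i=p_i$. The weights (7) become the numbers

$$
r_i=\frac{\sigma_i(1+\gamma p_i)}{p_i(p_i-\sigma_i)}+\gamma+\frac{2\gamma(N-1)}{1+\gamma\sum_jp_j}.
$$

Thus, for any number of players, every equilibrium value vector is a vertex of the convex hull of all of them, exposed by strictly positive weights. For two players, we obtain the following description.

**Corollary 3.1.** *Consider a scalar two-player game with $a\neq0$ and three FNE. They can be labeled $k^{(1)},k^{(2)},k^{(3)}$ so that $p_1^{(j)}$ and $|k_1^{(j)}|$ strictly decrease with $j$, while $p_2^{(j)}$ and $|k_2^{(j)}|$ strictly increase. The numbers*

$$
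\lambda_j^\star=\frac{p_2^{(j+1)}-p_2^{(j)}}{p_1^{(j)}-p_1^{(j+1)}},\qquad j=1,2,
$$

*satisfy $0<\lambda_1^\star<\lambda_2^\star$. The unique FNE minimizing $\lambda p_1+p_2$ is $k^{(1)}$ for $\lambda\in(0,\lambda_1^\star)$, $k^{(2)}$ for $\lambda\in(\lambda_1^\star,\lambda_2^\star)$, and $k^{(3)}$ for $\lambda>\lambda_2^\star$.*

*Proof.* The three value vectors are distinct and none dominates another, so $p_1$ and $p_2$ are strictly and oppositely ordered. By (2),

$$
|k_i|=\frac{\gamma|a|\,p_i}{1+\gamma p_1+\gamma p_2}.
$$

This increases with $p_i$ and decreases with the value of the other player, which orders the gains.

Finally, $k^{(j+1)}$ has a lower Community Cost than $k^{(j)}$ exactly when $\lambda>\lambda_j^\star$. Since $k^{(2)}$ is selectable, $\lambda_1^\star<\lambda_2^\star$. ∎

Corollary 3.1 removes the symmetry assumption from [12, Thm. 5.1] and proves the three-interval pattern reported numerically in [12, Sec. 5.2]. In particular, the central FNE is always the preferred one on a nonempty interval of weights.

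**Corollary 3.2.** *Under the assumptions of Theorem 3.1, let $Q_1=\dots=Q_N$ and let $K$ be an FNE with $K_1=\dots=K_N$. Then there is a distribution of $x_0$ for which $K$ uniquely minimizes $\mathbb E\sum_iJ_i$ among all FNE. If $n=1$, it uniquely minimizes $\sum_iJ_i$ among all FNE for every $x_0\ne0$.*

*Proof.* The value matrices of $K$ coincide, and so do the weights (7). Take their common value as the second moment of $x_0$. ∎

## 4 Pareto-Ranked Equilibria

We now show that neither invertibility nor the common input can be removed from Theorem 3.1.

### 4.1 Singular Dynamics

**Proposition 4.1.** *There is a two-player game with $n=2$, a common scalar input and singular $A$ in which one FNE dominates another.*

*Proof.* Take $\gamma=1$, $b=(1,0)^\top$ and

$$
A=\begin{bmatrix}1.5&0\\1&0\end{bmatrix},\qquad Q_1=\begin{bmatrix}18.25&-14.5\\-14.5&18\end{bmatrix},\qquad Q_2=\begin{bmatrix}4&-3\\-3&4\end{bmatrix}.
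$$

Let $P_i$ be $Q_i$ with its upper-left entry replaced by $\pi_i$. Let $C$ be $A$ with its upper-left entry replaced by $c$, and let $K_i=[k_i\ \ 0]$. Proposition 2.1 reduces to

$$
k_1=14.5-\pi_1c,\qquad k_2=3-\pi_2c,\qquad c=1.5+k_1+k_2,
$$

$$
\pi_1=36.25+\pi_1c^2-29c+k_1^2,\qquad \pi_2=8+\pi_2c^2-6c+k_2^2 .
$$

Both rows below solve these equations with $P_i\succ0$.

| $c$ | $k_1$ | $k_2$ | $\pi_1$ | $\pi_2$ |
|---|---|---|---|---|
| $0.5$ | $0$ | $-1$ | $29$ | $8$ |
| $0.25$ | $3.5$ | $-4.75$ | $44$ | $31$ |

The first FNE dominates the second. ∎

In the dominated FNE, the players apply large inputs of opposite signs, and both pay for effort that mostly cancels.

### 4.2 Separate Inputs

For two players with scalar inputs and an invertible state matrix, the common channel is exactly the condition that is needed.

**Theorem 4.1.** *Fix $N=2$, $\gamma\in(0,1]$ and nonzero input vectors $B_i=b_i\in\mathbb R^n$. The following statements are equivalent:*

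1. *$b_1$ and $b_2$ are parallel;*
2. *for every invertible $A$ and all $Q_1,Q_2\succ0$, every FNE is selectable;*
3. *for every invertible $A$ and all $Q_1,Q_2\succ0$, no FNE dominates another.*

*Moreover, if $n=2$ and $b_1,b_2$ are linearly independent, there are an invertible $A$, weights $Q_i\succ0$ and two FNE with $P_i'\prec P_i$ for both players.*

*Proof.* Statement 1 implies statement 2 by Theorem 3.1, and statement 2 implies statement 3. For independent input vectors, Appendix A.3 constructs two ranked FNE by choosing their closed-loop matrices first and solving a linear system for the data of the game. ∎

## 5 Continuous-Time Games

The obstructions of Section 4 do not arise in differential games. Consider

$$
\dot x=Ax+\sum_iB_iu_i,\qquad J_i=\int_0^\infty e^{-2\delta t}\left(x^\top Q_ix+|u_i|^2\right)dt,\tag{8}
$$

with $\delta\ge0$ and $Q_i\succ0$. Definitions 2.1 and 2.2 carry over, with the requirement that $C=A_{\rm cl}-\delta I$ be Hurwitz. In this section, $S_i=B_iB_i^\top$.

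Such a profile is an FNE if and only if its value matrices satisfy $K_i=-B_i^\top P_i$ for all $i$; see [9, Prop. 1 and Thm. 1], applied to $A-\delta I$. Equivalently, $P_i\succ0$ and

$$
C^\top P_i+P_iC+Q_i+P_iS_iP_i=0,\qquad C=A-\delta I-\sum_jS_jP_j .\tag{9}
$$

**Theorem 5.1.** *Consider the game (8) with $Q_i\succ0$ and arbitrary $n$, $N$, $A$ and $B_i$. Given an FNE $K$, define*

$$
W_i=P_i^{-1}Q_iP_i^{-1}+(2N-1)B_iB_i^\top\succ0 .
$$

*Then every FNE $K'$ satisfies, with $D_i=P_i'-P_i$,*

$$
CC_W(K')-CC_W(K)=\sum_i\operatorname{tr}\left(Q_iP_i^{-1}D_iP_i'^{-1}D_iP_i^{-1}\right).\tag{10}
$$

*Consequently, every FNE is selectable and no FNE dominates another.*

*Proof.* Multiply the $i$-th equation in (9) by $P_i^{-1}$ and take the trace:

$$
2\operatorname{tr}C+\operatorname{tr}(Q_iP_i^{-1})+\operatorname{tr}(S_iP_i)=0 .
$$

Summing over $i$ and substituting $C$ gives

$$
(2N-1)\sum_i\operatorname{tr}(S_iP_i)-\sum_i\operatorname{tr}(Q_iP_i^{-1})=2N\operatorname{tr}(A-\delta I).\tag{11}
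$$

The right side is the same for all FNE. Subtract (11) for $K$ from (11) for $K'$, and use

$$
P_i'^{-1}-P_i^{-1}=-P_i^{-1}D_iP_i^{-1}+P_i^{-1}D_iP_i'^{-1}D_iP_i^{-1}.
$$

This gives (10). Its $i$-th term is the squared Frobenius norm of $P_i'^{-1/2}D_iP_i^{-1}Q_i^{1/2}$. The sum therefore vanishes only if every $D_i=0$, that is, only if $K'=K$. ∎

Identity (11) places all FNE on the boundary of one strictly convex set determined by the data. Two examples show the limits of the theorem.

First, the weights cannot always be taken of the form $W_i=r_iX$ with a common matrix $X$. The scalar two-player game with $A=3$, $B_i=Q_i=1$ and $\delta=0$ has two FNE with values $(3\pm2\sqrt2,\,3\mp2\sqrt2)$. Take two uncoupled copies of this game and play a different one of these FNE in each copy. If the resulting FNE were the unique minimizer for $W_i=r_iX$, switching one copy at a time would show that each of the two scalar FNE has a strictly smaller $r_1p_1+r_2p_2$ than the other.

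Second, penalties on the inputs of the other players cannot be allowed in general. Take $n=1$, $N=2$, $A=-3/2$, $B_i=1$, $\delta=0$ and running costs $2x^2+u_i^2+4u_j^2$, where $j\ne i$. The symmetric FNE have $K_i=-p$ and $P_i=p$, with $p^2-3p+2=0$. The one with $p=1$ dominates the one with $p=2$.

## 6 Conclusions

We studied LQ games with positive definite state weights and no cross penalties on the inputs. Every linear FNE uniquely minimizes an explicit Community Cost among the FNE in all such differential games, and in discrete-time games with an invertible state matrix and a common scalar input. In these games, any change of equilibrium harms some player at some initial state, so choosing an FNE requires a choice of weights. In discrete time, singular dynamics or separate inputs can produce Pareto-ranked FNE with only two states.

For discrete-time games with an invertible state matrix and a common input of higher dimension, our results are partial. We excluded domination for input dimension two. Domination for input dimension at least three, and selectability for input dimension at least two, are not settled here.

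## A Proofs

### A.1 Proof of Lemma 3.2

Let $D=P'-P=Y'-Y$. Let $0<\alpha_1\le\dots\le\alpha_n$ be the eigenvalues of $P^{-1}P'$, and let $0<\beta_1\le\dots\le\beta_n$ be those of $Y^{-1}Y'$. The left side of (6) equals $\operatorname{tr}(Y^{-1}Y')-\operatorname{tr}(P^{-1}P')$. Hence we must show that

$$
\sum_{k=1}^n(\beta_k-\alpha_k)\ \ge\ \prod_{k=1}^n\frac{\beta_k}{\alpha_k}-1 .\tag{12}
$$

We compare the two spectra as one does under a rank-one perturbation.

*Step 1: the eigenvalues move away from one.* This is the argument of Ostrowski's theorem on congruences [13]. By the Courant–Fischer theorem, $\alpha_k-1$ and $\beta_k-1$ are the $k$-th min-max values of

$$
R_P(x)=\frac{x^\top Dx}{x^\top Px}\qquad\text{and}\qquad R_Y(x)=\frac{x^\top Dx}{x^\top Yx},
$$

respectively. Since $P\succ Y$, there are constants $1<\kappa_1\le\kappa_2$ with $\kappa_1Y\preceq P\preceq\kappa_2Y$. Thus $g_-(R_P)\le R_Y\le g_+(R_P)$, where

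$$
g_-(s)=\min(\kappa_1s,\kappa_2s),\qquad g_+(s)=\max(\kappa_1s,\kappa_2s).
$$

Both functions are continuous and increasing, so $g_-(\alpha_k-1)\le\beta_k-1\le g_+(\alpha_k-1)$. Therefore

$$
\alpha_k>1\Rightarrow\beta_k>\alpha_k,\qquad\alpha_k=1\Rightarrow\beta_k=1,\qquad\alpha_k<1\Rightarrow\beta_k<\alpha_k .\tag{13}
$$

*Step 2: common interlacing.* Since $P'P^{-1}$ is similar to $P^{-1}P'$, and likewise for $Y$, the numbers $\alpha_k$ and $\beta_k$ are also the min-max values of

$$
\frac{\xi^\top P^{-1}\xi}{\xi^\top P'^{-1}\xi}\qquad\text{and}\qquad\frac{\xi^\top Y^{-1}\xi}{\xi^\top Y'^{-1}\xi}.
$$

Substitute $\xi=Zw$ in the first quotient and $\xi=Fw$ in the second. By (5), both give the same quotient on $\mathbb R^{n-1}$. Let $\eta_1\le\dots\le\eta_{n-1}$ be its min-max values. Cauchy's interlacing theorem gives $\alpha_k\le\eta_k\le\alpha_{k+1}$ and $\beta_k\le\eta_k\le\beta_{k+1}$. Hence

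$$
\beta_k\le\alpha_{k+1},\qquad\alpha_k\le\beta_{k+1},\qquad k=1,\dots,n-1 .\tag{14}
$$

*Step 3: eigenvalues above one.* Let $p,\dots,n$ be the indices with $\alpha_k>1$. Set $u_{p-1}=1$ and $u_k=u_{k-1}\beta_k/\alpha_k$.

We claim that $u_{k-1}<\alpha_k$ for $p\le k\le n$. This holds for $k=p$. If it holds for some $k<n$, then $u_k<\beta_k\le\alpha_{k+1}$ by (14), which proves the claim. By (13),

$$
u_k-u_{k-1}=\frac{u_{k-1}}{\alpha_k}(\beta_k-\alpha_k)<\beta_k-\alpha_k .
$$

Summing, the product $u=\prod_{\alpha_k>1}\beta_k/\alpha_k\ge1$ satisfies

$$
u-1\le\sum_{\alpha_k>1}(\beta_k-\alpha_k),
$$

strictly if the sum is nonempty.

*Step 4: eigenvalues below one.* Let $1,\dots,q$ be the indices with $\alpha_k<1$. Set $\ell_{q+1}=1$ and $\ell_k=\ell_{k+1}\beta_k/\alpha_k$.

We claim that $\ell_{k+1}>\alpha_k$ for $1\le k\le q$. This holds for $k=q$. If it holds for some $k>1$, then $\ell_k>\beta_k\ge\alpha_{k-1}$ by (14), which proves the claim. Since now $\beta_k-\alpha_k<0$,

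$$
\ell_k-\ell_{k+1}=\frac{\ell_{k+1}}{\alpha_k}(\beta_k-\alpha_k)<\beta_k-\alpha_k .
$$

Summing, the product $\ell=\prod_{\alpha_k<1}\beta_k/\alpha_k\le1$ satisfies

$$
\ell-1\le\sum_{\alpha_k<1}(\beta_k-\alpha_k),
$$

strictly if the sum is nonempty.

*Conclusion.* By (13), indices with $\alpha_k=1$ contribute to neither side of (12). Since $(u-1)(\ell-1)\le0$,

$$
u\ell-1\le(u-1)+(\ell-1)\le\sum_{k=1}^n(\beta_k-\alpha_k).
$$

This is (12). If $P'\ne P$, then some $\alpha_k\neq1$ and the last inequality is strict. ∎

### A.2 Proof of Proposition 3.1

Replacing $(A,B,\gamma)$ by $(\sqrt\gamma A,\sqrt\gamma B,1)$ leaves (2) unchanged, so we take $\gamma=1$. Suppose that $K'$ dominates $K$. Define the $2\times2$ matrices

$$
\Pi_i=B^\top P_iB,\qquad E_i=I+\Pi_i,\qquad E=I+\sum_i\Pi_i,\qquad V=E'^{-1}E,
$$

and let $d=\det V$. Since $E'\preceq E$, both eigenvalues of $V$ are at least one. Hence $d\ge1$ and $\operatorname{tr}V-2\le d-1$. We derive incompatible bounds on

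$$
T=\sum_i\left[\operatorname{tr}(E_i'^{-1}E_i)-2\right].
$$

*Lower bound.* Taking determinants in (2) gives

$$
\det\left(I-Q_i^{1/2}P_i^{-1}Q_i^{1/2}\right)=\frac{\det Y_i}{\det P_i}=(\det A)^2\frac{\det E_i}{(\det E)^2}.
$$

The left side is strictly increasing in $P_i\succ Q_i$. Therefore $\det(E_i'^{-1}E_i)\ge d^2$ for every $i$, strictly for at least one. The arithmetic-geometric mean inequality gives $\operatorname{tr}(E_i'^{-1}E_i)\ge2d$, again strictly for at least one $i$. Thus

$$
T>2N(d-1).\tag{15}
$$

*Upper bound.* We have $MB=BE$ and $M'B=BE'$. The matrix $H=A^{-1}BE$ therefore satisfies $CH=B$ and $C'H=BV$. Also, $B^\top G_iB=\Pi_iE_i$. Applying the congruence by $H$ to $Y_i'\preceq Y_i$ yields

$$
V^\top\Pi_i'E_i'V\preceq\Pi_iE_i .
$$

Set $X_i=\Pi_i'V$ and $\Gamma_i=I+\Pi_i'^{-1}$. The last inequality reads $X_i^\top\Gamma_iX_i\preceq\Pi_iE_i$, and $\Gamma_i^{-1}=I-E_i'^{-1}$. Expanding the squared Frobenius norm of $\Gamma_i^{1/2}X_iE_i^{-1/2}-\Gamma_i^{-1/2}E_i^{1/2}$ gives

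$$
2\operatorname{tr}X_i\le\operatorname{tr}(E_i^{-1}X_i^\top\Gamma_iX_i)+\operatorname{tr}(\Gamma_i^{-1}E_i)\le2\operatorname{tr}\Pi_i+2-\operatorname{tr}(E_i'^{-1}E_i).
$$

Finally, $\sum_i(\Pi_i-X_i)=E-I-(E'-I)V=V-I$. Summing over $i$, we obtain

$$
T\le2(\operatorname{tr}V-2)\le2(d-1),
$$

which contradicts (15). ∎

### A.3 Proof of Theorem 4.1

It remains to construct ranked FNE when $b_1,b_2$ are independent. As above, we may take $\gamma=1$. A change of state coordinates acts on the value matrices by congruence and preserves domination. We first let $n=2$ and choose coordinates in which

$$
b_1=(1,1)^\top,\qquad b_2=Jb_1,\qquad J=\operatorname{diag}(1,-1).
$$

*A family of solutions of (2).* For real parameters $(m_1,m_2,z,c_1,c_2)$, set

$$
P_1=\begin{bmatrix}\frac{m_1}2-\frac14+z&-\frac14-z\\[2pt]-\frac14-z&\frac{m_2}2-\frac14+z\end{bmatrix},\qquad P_2=JP_1J,\qquad C=\begin{bmatrix}0&c_1\\c_2&0\end{bmatrix}.
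$$

Then $P_1b_1=\frac12(m_1-1,\,m_2-1)^\top$, and consequently

$$
M=\operatorname{diag}(m_1,m_2),\qquad G_1=\begin{bmatrix}\frac{m_1^2}4+z&\frac{m_1m_2-m_1-m_2}4-z\\[2pt]\frac{m_1m_2-m_1-m_2}4-z&\frac{m_2^2}4+z\end{bmatrix}.
$$

Define $A=MC$, $Q_1=P_1-C^\top G_1C$ and $Q_2=JQ_1J$. Since $JCJ=-C$, equations (2) hold for both players. The matrix $A$ has zero diagonal and off-diagonal entries $a_1=m_1c_1$ and $a_2=m_2c_2$. The entries of $Q_1$ are

$$
\begin{aligned}
(Q_1)_{11}&=\tfrac{m_1}2+(1-c_2^2)z-\tfrac{1+a_2^2}4,\\
(Q_1)_{22}&=\tfrac{m_2}2+(1-c_1^2)z-\tfrac{1+a_1^2}4,\\
(Q_1)_{12}&=(c_1c_2-1)z+\tfrac{c_1c_2(m_1+m_2)}4-\tfrac{1+a_1a_2}4 .
\end{aligned}\tag{16}
$$

*Two members with the same data.* Choose the parameter vectors

$$
\left(4a,\ \tfrac{\varepsilon\mu}2,\ z,\ \tfrac14,\ 2\right)\ \text{ for }K,\qquad\left(\tfrac{4a}5,\ \mu,\ z',\ \tfrac54,\ \varepsilon\right)\ \text{ for }K' .
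$$

Both give

$$
A=\begin{bmatrix}0&a\\\varepsilon\mu&0\end{bmatrix}.
$$

By (16), they give the same $Q_1$, and hence the same $Q_2$, exactly when

$$
\begin{aligned}
\tfrac85a-(1-\varepsilon^2)z'&=3z,\\
4(2-\varepsilon)\mu-9z'&=15z,\\
(2-\varepsilon)a-\varepsilon\mu+(4-5\varepsilon)z'&=2z .
\end{aligned}\tag{17}
$$

Fix $z=0.84$. System (17) is linear in $(a,\mu,z')$ and nonsingular at $\varepsilon=0$, where its solution is $(1.4,\ 1.26,\ -0.28)$. At this point we have, exactly,

$$
Q_1=\begin{bmatrix}0.03&0.03\\0.03&0.0475\end{bmatrix},\qquad P_1'=\begin{bmatrix}0.03&0.03\\0.03&0.1\end{bmatrix},\qquad P_1-P_1'=\begin{bmatrix}3.36&-1.12\\-1.12&0.49\end{bmatrix}.
$$

All three matrices are positive definite.

The solution of (17) depends continuously on $\varepsilon$ near zero. For small $\varepsilon\ne0$, the three matrices therefore remain positive definite, and $\det A=-\varepsilon a\mu\ne0$. The corresponding matrices of player 2 are congruent to them through $J$. By Proposition 2.1, $K$ and $K'$ are FNE of the same game, with $P_i'\prec P_i$ for $i=1,2$.

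*Higher dimensions.* For $n>2$, choose coordinates in which $b_1=(1,1,0,\dots,0)^\top$ and $b_2=(1,-1,0,\dots,0)^\top$. Append the diagonal block $\frac12I$ to $A$, $C$ and $C'$, the block $I$ to each $Q_i$, and the block $\frac43I$ to each value matrix. Equations (2) still hold, $A$ is invertible, and $K'$ dominates $K$. ∎
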